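# Incremental recourse makes network problems as hard as linear programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nasrabadi and Orlin use linear programs to solve two network problems in which an adversary raises costs within a continuous budget: the robust incremental minimum cost flow problem, and the adversarial shortest path problem with at most $K$ new arcs. We prove a converse. Every linear program reduces in linear time to each of these problems, on acyclic networks with 0–1 nominal costs, and for paths $K=3$ suffices. If the budget is weighted and polynomially bounded costs are allowed, then $K=2$ suffices. In contrast, for $K\le1$ and polynomially bounded integer data, the optimal value can be computed in almost linear time. For $K=2$ and an unweighted budget, we leave open whether such a reduction exists. We show that this case is P-complete, and that on $m$ arcs its value can have $2^{\Omega(m)}$ breakpoints as a function of the budget, against $O(m^4)$ for $K\le1$. As a by-product, computing the maximum fractional flow along paths of at most four arcs is as hard as linear programming, even with unit capacities.

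## 1. Introduction

A network problem with uncertain costs can be tractable in two senses. It may reduce to a few minimum cost flow computations, and so inherit their fast algorithms. Or it may merely have a linear programming formulation. Nasrabadi and Orlin [16] showed that two network problems with incremental recourse are tractable in the second sense. In this paper, we ask whether their results can be improved to the first sense. We show that such an improvement would carry over to all of linear programming, and we study how much recourse it takes for this to happen.

**Problem description.** A decision maker chooses $\mathbf x$ from a feasible set $\mathcal S$ and pays $\mathbf d^T\mathbf x$. An adversary then chooses a cost vector from a set $\mathcal U$. Finally, the decision maker moves to a solution in $\mathcal S_{\mathbf x}$, the set of feasible solutions within distance $K$ of $\mathbf x$. The *adversarial* and *robust incremental* problems are

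$$
Z_{\rm Adv}(\mathbf x)=\max_{\mathbf c\in\mathcal U}\ \min_{\mathbf y\in\mathcal S_{\mathbf x}}\mathbf c^T\mathbf y,
\qquad
Z_{\rm RobInc}=\min_{\mathbf x\in\mathcal S}\ \mathbf d^T\mathbf x+Z_{\rm Adv}(\mathbf x).
$$

The inner minimization is the *incremental* problem, and the case $\mathbf d=\mathbf 0$, $K=0$ is the *robust* problem. We use the uncertainty sets

$$
\mathcal U_{\mathbf w}=\{\bar{\mathbf c}+\boldsymbol\delta:\ \mathbf 0\le\boldsymbol\delta\le\hat{\mathbf c},\ \mathbf w^T\boldsymbol\delta\le\Gamma\},
$$

where the weights $w_e$ are positive integers. The unweighted case is the set $\mathcal U_1$ of [16]. We call an admissible $\boldsymbol\delta$ an *attack*.

For flows, distance is measured in the $L_1$ norm. For paths, an initial $s$–$t$ path $P^0$ is given and the arcs outside it are *new*. An $s$–$t$ path is *feasible* if it has at most $K$ new arcs.

**Literature review.** Without a limit on new arcs, the adversarial shortest path problem is a parametric minimum cost flow problem, as Fulkerson and Harding [9] showed. Bertsimas and Sim [3] reduce robust flows to minimum cost flows, and Şeref et al. [18] do the same for incremental flows. Theorems 1 and 3 of [16] give linear programs for our two problems. Later hardness results, such as [4, 10, 13], concern variants that are NP-hard or harder. Kociumaka and Polak [14] give conditional evidence that shortest paths with at most $K$ arcs require time about $Km$, but for fixed $K$ this bound is only linear.

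The closest results to ours concern other problems. Itai [12] reduced linear programming to two-commodity flow, and Ding, Kyng and Zhang [8] gave a nearly linear time reduction that tolerates errors. De Loera and Onn [7] represented all rational polytopes as three-way transportation polytopes. Průša and Werner [17] reduced linear programming in linear time to the relaxations of several NP-hard problems. Our notion of hardness and the normal form in Lemma 2 follow these papers.

A special case of the adversarial problem is dual to the *length-bounded flow* problem [2]. That problem reduces to maximum flow when paths have at most three arcs [15]. Altmanová et al. [1] discuss the lack of an exact combinatorial polynomial algorithm for general bounds.

**Modeling assumptions and notation.** Networks are directed and have $m$ arcs, and costs are nonnegative. Running times refer to a RAM with words of logarithmic length. Our reductions start from a set

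$$
Q=\{\mathbf z\in[0,1]^p:\ \mathbf B\mathbf z=\mathbf f\}\tag{1}
$$

whose data are integers of absolute value at most $U$. Its *size* $L$ is $p$ plus the total number of binary digits in the nonzero entries of $\mathbf B$ and $\mathbf f$.

Every linear program can be put in this form with a constant factor increase in size. Adding the dual constraints and equating the two objectives gives a system $\mathbf B\mathbf z=\mathbf f$, $\mathbf z\ge\mathbf 0$, say of size $L$. If it is feasible, Cramer's rule gives a solution bounded by the product of the $L_1$ norms of the nonzero rows of $(\mathbf B,\mathbf f)$, hence by $2^L$. We then scale the solution by writing $\mathbf B\mathbf z=\tau_L\mathbf f$, with $\tau_0=1$ and $2\tau_{k+1}=\tau_k$ for $k<L$.

We call a network problem **LP-hard** if from (1) one can build, in time $O(L)$, an instance with $O(L)$ arcs and integer data of magnitude $L^{O(1)}$, together with a target value, such that the following hold.

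* (a) If $Q\neq\emptyset$, then some solution attains the target.
* (b) From any solution that misses the target by at most $\varepsilon\ge0$, one obtains in $O(L)$ arithmetic operations a point $\mathbf z\in[0,1]^p$ with $\|\mathbf B\mathbf z-\mathbf f\|_\infty\le\varepsilon UL^{O(1)}$.

The case $\varepsilon=0$ is an exact reduction from linear programming. Moreover, suppose that an algorithm finds $\varepsilon$-optimal solutions of an LP-hard problem in time $m^a\operatorname{polylog}(m/\varepsilon)$, where $a\geq 1$. Then it solves every feasible system (1) to accuracy $\varepsilon$ in time $L^a\operatorname{polylog}(LU/\varepsilon)$.

**Our contribution.** We prove the following.

1. The robust incremental minimum cost flow problem is LP-hard (Theorem 3). For integer data, its robust, incremental and adversarial parts each reduce to minimum cost flows (Theorem 1).
2. Under $\mathcal U_1$, the adversarial shortest path problem is LP-hard for every fixed $K\ge3$. Every nonempty rational polytope is affinely isomorphic to the set of optimal attacks of an instance with $K=3$ (Theorem 5).
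3. With a weighted budget, the problem reduces to flows for $K\le1$ and is LP-hard for $K=2$. If $P^0$ is a single arc, it reduces to flows for $K\le3$ and is LP-hard for $K=4$ (Theorems 4, 6 and 8).
4. Under $\mathcal U_1$, the largest possible number of breakpoints of $\Gamma\mapsto Z_{\rm Adv}$ jumps from $O(m^4)$ at $K=1$ to $2^{\Theta(m)}$ at $K=2$. The case $K=2$ is also P-complete (Theorems 4 and 9).

Table 1 collects the results for paths. "Flow" means that, for polynomially bounded integer data, the value is found by $O(\log^2m)$ minimum cost flow computations.

| Budget, initial path | $K\le1$ | $K=2$ | $K=3$ | fixed $K\ge4$ |
|---|---|---|---|---|
| weighted, arbitrary | Flow | LP-hard | LP-hard | LP-hard |
| unweighted, arbitrary | Flow | P-complete | LP-hard | LP-hard |
| either, a single arc | Flow | Flow | Flow | LP-hard |

*Table 1. The adversarial shortest path problem.*

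## 2. Robust-Incremental Minimum Cost Flow Problem

Let $\mathcal S=\{\mathbf y:\mathbf N\mathbf y=\mathbf b,\ \mathbf 0\le\mathbf y\le\mathbf u\}$, where $\mathbf N$ is a node-arc incidence matrix. We first show that the adversarial problem is easy, by combining the ideas of [3] and [18]. For later use, we count distance only on a subset $F$ of the arcs. We assume that all data, including $\mathbf x\in\mathcal S$, are integers of absolute value at most $C$.

By the minimax theorem and duality, $Z_{\rm Adv}(\mathbf x)$ equals

$$
\begin{aligned}
\min\quad&\bar{\mathbf c}^T\mathbf y+\Gamma\theta+\hat{\mathbf c}^T\boldsymbol\beta\\
\text{s.t.}\quad&\mathbf y\in\mathcal S,\qquad \sum_{e\in F}|y_e-x_e|\le K,\\
&\mathbf y\le\theta\mathbf w+\boldsymbol\beta,\qquad\boldsymbol\beta\ge\mathbf 0,\qquad0\le\theta\le\max_eu_e.
\end{aligned}\tag{2}
$$

Substituting $\mathbf y=\mathbf x+\mathbf y^+-\mathbf y^-$ gives a linear program with $3m+1$ nonnegative variables. Without the distance row and the column of $\theta$, its matrix is totally unimodular. Expanding along that row and column bounds every subdeterminant by

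$$
\Delta=(3m+1)^2\max_ew_e.
$$

Hence the coordinates of each vertex have a common denominator of at most $\Delta$, and so does the optimal value.

Next, we relax the distance constraint and define

$$
\Lambda(\theta,\lambda)=\min_{\mathbf y\in\mathcal S}\ \bar{\mathbf c}^T\mathbf y+\Gamma\theta+\sum_e\hat c_e\max\{0,y_e-w_e\theta\}+\lambda\Big(\sum_{e\in F}|y_e-x_e|-K\Big).
$$

This is a minimum cost flow problem, since each arc has a convex cost with at most three linear pieces. Decompose $\mathbf y-\mathbf x$ conformally into cycles. If $\lambda\ge2mC$, then cancelling a cycle that meets $F$ does not increase the cost. We may therefore restrict $\lambda$ to $[0,2mC]$, and

$$
Z_{\rm Adv}(\mathbf x)=\min_\theta\max_\lambda\Lambda(\theta,\lambda).
$$

The function $\Lambda$ is concave in $\lambda$, its maximum over $\lambda$ is convex in $\theta$, and the Lipschitz constants are $(mC)^{O(1)}$. We use two nested ternary searches. By convexity, an evaluation error $\eta$ in the outer search loses at most $2\eta$ per round. Thus $O(\log(mC))$ rounds at each level give the value within $1/(3\Delta^2)$, and continued fractions recover it exactly. All query points have denominators $(mC)^{O(1)}$. We have proved the following.

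**Theorem 1.** *If the data and the initial flow are integers bounded by $C$, then $Z_{\rm Adv}(\mathbf x)$ under $\mathcal U_{\mathbf w}$ is found by $O(\log^2(mC))$ minimum cost flow computations, each with $O(m)$ arcs and integer data of magnitude $(mC)^{O(1)}$.*

The theorem covers the incremental problem ($\Gamma=0$) and the robust problem ($F=\emptyset$). Minimum cost flows with polynomially bounded integer data can be computed in randomized time $m^{1+o(1)}$ [6], so for such data the same bound holds for all three values.

We now show that optimizing over $\mathbf x$ removes this structure. Our reductions use *addition systems*. Such a system has variables $\xi_0,\dots,\xi_{N-1}\in[0,1]$, the equations $\xi_0=0$ and $\xi_1=1$, and *additions* $\xi_i+\xi_j=\xi_\ell$, in which indices may repeat. We require every variable to occur in an addition, which can be arranged by including $\xi_i+\xi_0=\xi_i$.

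**Lemma 2.** *From (1) one can build in time $O(L)$ an addition system, with $O(L)$ variables and equations, whose variables include $\mathbf z$ and whose solution set projects bijectively onto $Q$. If a point violates each equation of the system by at most $\eta$, then $\|\mathbf B\mathbf z-\mathbf f\|_\infty=O(L^2U\eta)$.*

*Proof.* Consider a row with $L'$ binary digits. Write its right-hand side as a multiple of $\xi_1$, and move terms so that both sides have nonnegative coefficients. Write an empty side as $\xi_0$. After binary expansion, each side is a sum of at most $L'$ terms $2^k\xi$. We call $k$ the level of the term.

For $k=0,1,\dots$, pair up the terms of level $k$ on each side, adding $2^k\xi_0$ if their number is odd. Replace each pair $2^k\xi+2^k\xi'$ by $2^{k+1}\xi''$, where the new variable $\xi''$ is the average of $\xi$ and $\xi'$. The average is defined with two further variables by

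$$
\mu+\mu=\xi,\qquad\mu'+\mu'=\xi',\qquad\mu+\mu'=\xi''.
$$

Stop when the two sides are single terms $2^k\xi$ and $2^k\xi'$ of the same level, and add $\xi+\xi_0=\xi'$.

The last level $k$ satisfies $k=O(L')$ and $2^k=O(LU)$. Apart from at most two steps per level, each step reduces the number of terms, so there are $O(L')$ steps. Every new variable is a uniquely determined affine function of $\mathbf z$ with values in $[0,1]$. If the equations are violated by at most $\eta$, each step changes the value of a side by $O(LU\eta)$. ∎

**Theorem 3.** *The robust incremental minimum cost flow problem is LP-hard, even on acyclic networks with unit capacities, with 0–1 vectors $\mathbf d$ and $\bar{\mathbf c}$, and with $\hat{\mathbf c}=\mathbf 0$.*

*Proof.* Give each variable of the addition system a complement $\bar\xi_i$. Over nonnegative variables, the system becomes

$$
\xi_i+\bar\xi_i=1,\qquad\bar\xi_0=1,\qquad\xi_1=1,\qquad\xi_i+\xi_j+\bar\xi_\ell=1.
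$$

List every equation twice, so that each variable occurs at least twice. Let there be $E$ equations and $T$ occurrences of variables. Let $\nu$ permute the occurrences of each variable cyclically.

The network has a node of supply 1 for each equation, and a root of supply $T-E$. For each occurrence $o$ it has a node $o$, a sink $o'$ of demand 1, and four arcs:

* an arc to $o$ from its equation;
* an arc to $o'$ from the root;
* an *early* arc $(o,o')$;
* a *late* arc $(o,\nu(o)')$.

We set $d_e=1$ on late arcs and $\bar c_e=1$ on early arcs. All other costs are zero. Let $K=2E$, and let the target be 0. Notice that every feasible flow carries a total of $E$ on the early and late arcs.

Suppose that the system has a solution. Let $\mathbf x$ send the value of each occurrence from its equation along its early arc, and let the root meet the remaining demands. Let $\mathbf y$ do the same with the late arcs. Both flows cost zero. They agree on all other arcs, so their distance is $2E$.

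Conversely, let $\mathbf x$ and $\mathbf y\in\mathcal S_{\mathbf x}$ have total cost at most $\varepsilon$. The early and late arcs contribute at least $2E-2\varepsilon$ to their distance, so the other arcs contribute at most $2\varepsilon$. Let $q_o$ be the flow of $\mathbf x$ into $o$. Comparing the two conservation equations at the sink $\nu(o)'$ gives $|q_{\nu(o)}-q_o|\le4\varepsilon$. Hence all occurrences of a variable agree within $O(L\varepsilon)$. The values $q_o$ in each equation sum to 1. Choosing one occurrence of each variable and applying Lemma 2 proves (b). ∎

Hardness persists when $\mathbf d=\bar{\mathbf c}$. Let both vectors be the indicator of the late arcs, let $\hat c_e=2$ on the early arcs, and let $\Gamma=2T$. The objective is then the previous one plus $E$. On the other hand, if $\mathbf d=\mathbf 0$, the minimax theorem shows that $Z_{\rm RobInc}$ equals the robust value, and Theorem 1 applies.

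## 3. Adversarial Shortest Path Problem

In this section the initial path is fixed. We begin with the cases that reduce to flows, then treat $K\ge3$, and finish with $K=2$.

### 3.1. Cases that reduce to flows

Let $K\le1$. A new arc is useful only if it leads from a node of $P^0$ to a later node of $P^0$. Let $F$ be the set of these arcs, and delete the other new arcs. For $e\in F$, let $P_e$ be the path whose only new arc is $e$. A unit $s$–$t$ flow $\mathbf y$ is determined by its values on $F$. Identifying paths with their incidence vectors, we therefore have

$$
\mathbf y=\Big(1-\sum_{e\in F}y_e\Big)P^0+\sum_{e\in F}y_eP_e.
$$

Thus the unit flows with $\sum_{e\in F}y_e\le K$ form the convex hull of the feasible paths, and the problem is an instance of (2) with unit capacities.

Next, let $P^0$ be a single arc and let $K=3$. We use the standard layering for paths of at most three arcs (see [15]). Make two copies $i',i''$ of each node $i\ne s,t$, joined by an arc $(i',i'')$ of fixed cost zero. Represent the arcs $(s,i)$, $(i,j)$ and $(j,t)$ by $(s,i')$, $(i',j'')$ and $(j'',t)$, and keep $(s,t)$. Each original arc has at most one copy, and the $s$–$t$ paths correspond to the feasible paths. This is again (2), now with $F=\emptyset$. For $K=2$, omit the copies of the arcs $(i,j)$.

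Finally, the feasible region of (2) does not depend on $\Gamma$. Each slope of the concave function $\Gamma\mapsto Z_{\rm Adv}$ is therefore the value of $\theta$ at a vertex. With unit weights and capacities, this is a fraction in $[0,1]$ with denominator $O(m^2)$. We obtain the following.

**Theorem 4.** *Suppose that $K\le1$, or that $K\le3$ and $P^0$ is a single arc. For integer data bounded by $C$, the value of the adversarial shortest path problem under $\mathcal U_{\mathbf w}$ is found by $O(\log^2(mC))$ minimum cost flow computations. Under $\mathcal U_1$, this value has denominator $O(m^2)$, and $\Gamma\mapsto Z_{\rm Adv}$ has $O(m^4)$ breakpoints.*

### 3.2. Three or more new arcs

**Theorem 5.** *For every fixed $K\ge3$, the adversarial shortest path problem under $\mathcal U_1$ is LP-hard, even on acyclic networks with 0–1 nominal costs and $\hat{\mathbf c}=\mathbf 1$. If $K=3$ and $Q\ne\emptyset$, a coordinate projection maps the optimal attacks of the constructed instance bijectively onto $Q$.*

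*Proof.* Let $K=3$. The network will contain arc-disjoint feasible paths of nominal cost zero, which we call *lanes*. The budget $\Gamma$ is the number of lanes, and the target is 1. No attack exceeds the target, and an attack that attains it spends exactly 1 on each lane.

*Construction.* For each variable $\xi_i$ of the addition system, create a lane $s,v_i,v_i',t$. Add the arcs $(s,v_0')$ and $(v_1,t)$.

For variable indices $a,b,c,d$, the gadget $H(a,b,c,d)$ has four nodes $q,g,h,k$ of its own. It consists of the two lanes

$$
s,q,g,h,t\qquad\text{and}\qquad s,g,k,t
$$

and the four arcs $(v_c,k)$, $(v_d,h)$, $(q,v_b')$ and $(h,v_a')$. We call $(g,h)$ its *old* arc. The *mirror image* of a gadget is obtained by reversing its arcs and exchanging $s$ with $t$ and each $v_i$ with $v_i'$.

For each addition $\xi_i+\xi_j=\xi_\ell$, we include $H(\ell,0,i,j)$ and the mirror image of $H(0,\ell,i,j)$. All arcs so far have nominal cost zero.

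The path $P^0$ starts at $s$, traverses the old arcs of all gadgets in some order, and ends at $t$. Its gaps are filled by two-arc *connectors* through fresh nodes, whose arcs have nominal cost 1. The network is acyclic: list $s$, the nodes $v_i$, the gadgets and connectors in the order of $P^0$, the nodes $v_i'$, and $t$.

*Feasible paths.* A path that uses a connector costs at least 1. Any other path meets at most one gadget. Exactly ten such paths meet $H(a,b,c,d)$. Three of them have four new arcs and are infeasible:

$$
s,q,g,k,t;\qquad s,q,g,h,v_a',t;\qquad s,v_d,h,v_a',t.\tag{3}
$$

The other seven are feasible. They are the two lanes, the path $s,g,h,t$, and the four *test paths*

$$
s,v_c,k,t;\qquad s,v_d,h,t;\qquad s,q,v_b',t;\qquad s,g,h,v_a',t.\tag{4}
$$

*From a solution to an attack.* Given a solution $\boldsymbol\xi$, set $\delta(s,v_i)=\xi_i$ and $\delta(v_i',t)=1-\xi_i$. Each unmirrored gadget satisfies

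$$
\xi_a+\xi_b=\xi_c+\xi_d,\qquad\xi_b\le\min\{\xi_c,\xi_d\}.\tag{5}
$$

In such a gadget, set

$$
\delta(s,q)=\xi_b,\quad\delta(g,h)=\xi_d-\xi_b,\quad\delta(h,t)=1-\xi_d,\quad\delta(s,g)=\xi_c,\quad\delta(k,t)=1-\xi_c.
$$

Each mirrored gadget satisfies (5) with $\mathbf 1-\boldsymbol\xi$ in place of $\boldsymbol\xi$, and is treated symmetrically. All other arcs get zero.

Every lane and every test path now costs 1, and $s,g,h,t$ costs $1+\xi_c-\xi_b\ge1$. The paths $s,v_0',t$ and $s,v_1,t$ also cost 1. Thus the attack attains the target.

*From an attack to a solution.* Suppose that every feasible path costs at least $1-\varepsilon$. Then each lane receives at most $1+\Gamma\varepsilon$, and the arcs outside the lanes receive at most $\Gamma\varepsilon$ in total. We write $\gtrsim$ and $\lesssim$ for inequalities that hold up to $O(\Gamma\varepsilon)$.

Put $\xi_i=\delta(s,v_i)$ and $\bar\xi_i=\delta(v_i',t)$, so that $\xi_i+\bar\xi_i\lesssim1$. The paths $s,v_0',t$ and $s,v_1,t$ give $\xi_0\lesssim0$ and $\xi_1\gtrsim1$.

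Together, the four paths (4) use each arc of the gadget's two lanes at most once. Adding their costs and subtracting the costs of these lanes gives

$$
\xi_c+\xi_d+\bar\xi_a+\bar\xi_b\gtrsim2.
$$

For the two gadgets of an addition, this reads

$$
\xi_i+\xi_j+\bar\xi_\ell+\bar\xi_0\gtrsim2,\qquad\bar\xi_i+\bar\xi_j+\xi_0+\xi_\ell\gtrsim2.\tag{6}
$$

The first inequality gives $\xi_i+\xi_j\gtrsim\xi_\ell$, and the second gives the reverse. Lemma 2 now proves (b).

*Uniqueness.* If $\varepsilon=0$, the left sides in (6) sum to at most 4, so all inequalities used to derive (6) are tight. Hence $\bar\xi_i=1-\xi_i$ for every variable, each test path costs exactly 1, and $\delta(q,g)=\delta(g,k)=0$. These equations force the attack constructed above.

For $K>3$, subdivide each new arc leaving $s$ into $K-2$ arcs. The connector-free feasible paths remain the same, and the reduction applies to the total increase on each subdivided arc. ∎

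After translating, scaling and adding slack variables, every rational polytope has the form (1). Hence every nonempty rational polytope is affinely isomorphic to a set of optimal attacks with $K=3$.

One more new arc lets us dispense with the nominal costs and with the structure of $P^0$.

**Theorem 6.** *For every fixed $K\ge4$, the adversarial shortest path problem under $\mathcal U_1$ is LP-hard on acyclic networks, even if $P^0$ is a single arc, $\bar{\mathbf c}=\mathbf 0$ and $\hat{\mathbf c}=\mathbf 1$. Moreover, deciding whether $Q\neq\emptyset$ reduces in linear time to computing the maximum value of a fractional flow along $s$–$t$ paths of at most four arcs, in an acyclic network with unit capacities.*

*Proof.* In the network for $K=3$, delete the connectors. Let $P^0$ be an arc $(s,t)$, which we count as one more lane. Subdivide the arcs $(g,k)$, $(v_c,k)$ and $(v_d,h)$ once, and do the same in the mirror images.

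The paths (3) now have five arcs, and all other $s$–$t$ paths have at most four. The proof of Theorem 5 therefore applies with $K=4$, and larger $K$ is handled as before.

For $K=4$, the target is attained exactly when some $\boldsymbol\delta\ge\mathbf 0$ of total at most $\Gamma$ gives length at least 1 to every path of at most four arcs. (Entries above 1 can be truncated.) By duality, this holds exactly when the maximum flow along these paths is at most $\Gamma$. ∎

### 3.3. Two new arcs

For $K=2$ we use a different encoding. Only the arcs of $P^0=(0,1,\dots,n)$ are uncertain, and numbers are stored in the partial sums of the attack. Let $\delta_i$ be the increase on arc $(i-1,i)$, and define the *registers*

$$
r_i=\delta_1+\dots+\delta_i-2i,\qquad r_0=0.
$$

A *program* is a list of rules of the following three kinds, in which $\alpha$ and $\zeta$ are parameters.

| Rule | Range | Inequality |
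|---|---|---|
| link $(a,b)$ | $0\le a<b<n$ | $r_b\le r_a+\alpha$ |
| adder $(a,b)$ | $0\le a<b<n-1$ | $r_b\le r_a+r_{b+1}+\zeta$ |
| test $(a,\tau)$ | $0\le a<n$, $\tau\in\{0,1,2\}$ | $r_a+\zeta\ge\tau$ |

We require the indices $b$ of distinct adders to differ by at least 2.

To turn a program into a network, put $\sigma=8n$, $D=\sigma+2$ and $Z_0=Dn-\sigma$. Each arc of $P^0$ has $\bar c=D-2$ and $\hat c=4$, so arc $(i-1,i)$ costs $D+r_i-r_{i-1}$.

A *bypass* from $a$ to $b$ with *gain* $\gamma$ has the fixed total cost $D(b-a)-\gamma$. It is either one new arc or two new arcs through a fresh node. The rules are represented as follows.

* A link is a two-arc bypass from $a$ to $b$ with gain $\sigma$.
* An adder is a pair of one-arc bypasses. Its *opening* arc $(a,b)$ has gain $4b$, and its *closing* arc $(b+1,n)$ has gain $\sigma-4b$.
* A test is a two-arc bypass from $a$ to $n$ with gain $\sigma+\tau$.

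The network is acyclic, and its costs are nonnegative integers of magnitude $O(n^2)$. Parallel arcs can be avoided by inserting unused registers.

**Lemma 7.** *Let $K=2$ and $\alpha=r_n+\zeta$.*

*(i) If every feasible path costs at least $Z_0-\zeta$, then all rules hold.*

*(ii) If $\zeta\ge0$, all registers lie in $[0,2]$ and all rules hold, then $0\le\delta_i\le4$ for all $i$, and every feasible path costs at least $Z_0-\zeta$.*

*Proof.* The path $P^0$ costs $Dn+r_n$. A bypass from $a$ to $b$ with gain $\gamma$ lowers the cost by $\gamma+r_b-r_a$. The paths that use a link, both arcs of an adder, or a test therefore cost

$$
Z_0+r_n+r_a-r_b,\qquad Z_0+r_a+r_{b+1}-r_b,\qquad Z_0+r_a-\tau,
$$

respectively. Each of these costs is at least $Z_0-\zeta$ exactly when the corresponding rule holds. This proves (i).

We claim that every other feasible path has total gain at most $\sigma-4$. This is clear for a path with only opening arcs, and for a path with just one closing arc. The remaining paths use the opening arc of an adder with index $b$, followed by the closing arc of another adder with index $b'$. Then $b\le b'+1$. The spacing condition gives $b<b'$, which proves the claim.

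If all registers lie in $[0,2]$, the terms $r_b-r_a$ of at most two bypasses sum to at most 4. Hence these paths cost at least $Z_0$. Finally, $\delta_i=2+r_i-r_{i-1}\in[0,4]$. ∎

We build programs from two gates, each of which reads earlier registers $a,a'$ and writes to fresh ones. The first consists of the links $(a,b)$ and $(a',b)$. The second consists of the link $(a',b+1)$ and the adder $(a,b)$. They bound $r_b$ from above by

$$
\operatorname{MIN}(r_a,r_{a'})=\min\{r_a,r_{a'}\}+\alpha
\qquad\text{and}\qquad
\operatorname{SUM}(r_a,r_{a'})=r_a+r_{a'}+\alpha+\zeta,
$$

respectively.

**Theorem 8.** *For $K=2$, the adversarial shortest path problem under $\mathcal U_{\mathbf w}$ is LP-hard on acyclic networks. For every fixed $\eta>0$, this remains true if only arcs of $P^0$ are uncertain and all weights are within a factor $1+\eta$ of each other.*

*Proof.* Take an addition system with $N$ variables. We name the registers $r_1,\dots,r_{2N}$ after the variables $\xi_i$ and their complements $\bar\xi_i$. The program encodes the inequalities

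$$
\xi_i\ge0,\qquad\bar\xi_i\ge0,\qquad\xi_i+\bar\xi_i\ge1,\qquad\bar\xi_0\ge1,\qquad\xi_1\ge1,
$$

and, for each addition,

$$
\xi_i+\xi_j+\bar\xi_\ell\ge1,\qquad\bar\xi_i+\bar\xi_j+\xi_\ell\ge2.
$$

Each inequality takes at most two SUM gates and one test. We append two fresh registers $r_{n-1},r_n$ and the test $(n-1,2)$. The target is $Z_0$.

Let $W=2N\lceil1/\eta\rceil$. Arc $(i-1,i)$ gets the weight $w_i=W+\max\{0,2N+1-i\}$, and the other arcs get the weight $W$. Let $\Gamma=2\sum_{i=1}^nw_i+N$. Summation by parts turns the budget constraint into

$$
Wr_n+\sum_i(\xi_i+\bar\xi_i)\le N.\tag{7}
$$

Given a solution of the system, set $\bar\xi_i=1-\xi_i$ and evaluate the gates with $\alpha=\zeta=0$. Put $r_{n-1}=2$ and $r_n=0$. All registers lie in $[0,2]$ and (7) holds, so Lemma 7(ii) shows that the target is attained.

Conversely, suppose that an attack has value at least $Z_0-\zeta$, where $\zeta\ge0$. Since $\delta_n\ge0$, the last test gives $r_n\ge r_{n-1}-2\ge-\zeta$. Thus $\alpha\ge0$. The rules also give $\xi_i+\bar\xi_i\ge1-\alpha-2\zeta$. Substituting this and $r_n=\alpha-\zeta$ into (7), we get

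$$
(W-N)\alpha\le(W+2N)\zeta.
$$

Since $W\ge2N$, it follows that $\alpha\le4\zeta$. All encoded inequalities therefore hold up to $O(\zeta)$. By (7), each sum $\xi_i+\bar\xi_i$ is then at most $1+O(W\zeta)$. Hence $\boldsymbol\xi$ satisfies the addition system up to $O(W\zeta)$. We round it into $[0,1]^N$ and apply Lemma 2. ∎

We finally return to the unweighted budget, and show that the bounds of Theorem 4 on breakpoints and denominators fail exponentially at $K=2$. Parametric flows with large data can have exponentially many breakpoints [5]. In our example all data are small. It uses two ideas from the theory of neural networks: iterating a tent map [19], and writing the iterate as a difference of two functions computed without subtraction [20].

**Theorem 9.** *Consider the adversarial shortest path problem under $\mathcal U_1$ with $K=2$, on acyclic networks in which only arcs of $P^0$ are uncertain.*

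*(a) For every $k\ge3$, there is an instance with $O(k)$ arcs and integer costs of magnitude $O(k^2)$ in which $\Gamma\mapsto Z_{\rm Adv}$ has at least $2^{k-3}$ breakpoints. For some integer $\Gamma=O(k)$, its value has denominator at least $4^k$.*

*(b) Deciding whether $Z_{\rm Adv}$ reaches a given integer is P-complete under logarithmic space reductions, even for polynomially bounded integer data.*

*Proof.* (a) Write $\operatorname{DBL}(y)=\operatorname{SUM}(y,y)$. Starting from $r_0=0$, we use $O(k)$ gates for the recursion

$$
\begin{aligned}
\phi_0&=\operatorname{SUM}(0,0),&\qquad\phi_{j+1}&=\operatorname{DBL}(\operatorname{DBL}(\operatorname{MIN}(\phi_j,\psi_j))),\\
\psi_0&=\operatorname{MIN}(0,0),&\psi_{j+1}&=\operatorname{DBL}(\operatorname{SUM}(\phi_j,\psi_j)).
\end{aligned}
$$

We apply a test with $\tau=1$ to $\operatorname{MIN}(\phi_k,\psi_k)$, and append a fresh last register $r_n$. Regard the gate values as functions of $(\alpha,\zeta)\in\mathbb R^2$, and put

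$$
\Phi(\alpha,\zeta)=\min\{\phi_k,\psi_k\}+\alpha+\zeta.
$$

All these functions are concave, nondecreasing and positively homogeneous, and $\Phi$ is strictly increasing. We claim that

$$
0\le\zeta\le\alpha,\quad\Phi(\alpha,\zeta)=1,\quad\Gamma=2n+\alpha-\zeta
\quad\Longrightarrow\quad Z_{\rm Adv}=Z_0-\zeta.\tag{8}
$$

For the lower bound, give each gate register its computed value, truncated at 1. Set $r_n=\alpha-\zeta$, which lies in $[0,1]$ because $\alpha\le\Phi(\alpha,\zeta)$. This attack spends exactly $\Gamma$. Truncation is monotone and subadditive on nonnegative numbers, so all links and adders hold. The tested register equals $1-\zeta$, so Lemma 7(ii) applies.

For the upper bound, suppose that an attack has value $Z_0-\zeta'$ with $\zeta'<\zeta$. Then $\alpha'=r_n+\zeta'\le\Gamma-2n+\zeta'<\alpha$. By Lemma 7(i) and induction over the gates, each gate register is at most its computed value at $(\alpha',\zeta')$. The test then gives $\Phi(\alpha',\zeta')\ge1$, contradicting strict monotonicity. This proves (8).

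Now let $\rho_j=\phi_j-\psi_j$. Expanding the gates gives

$$
\rho_0=\zeta,\qquad\rho_{j+1}=4\alpha-2|\rho_j|.
$$

For $\alpha=1$ and $\zeta\in[0,1]$ we get $\rho_3=8\zeta-4$. The map $\rho\mapsto4-2|\rho|$ sends each half of $[-4,4]$ linearly onto $[-4,4]$. Thus $\rho_k$ crosses zero with nonzero slope at $2^{k-3}$ points of $(0,1)$. We have

$$
\min\{\phi_k,\psi_k\}=\tfrac12(\phi_k+\psi_k)-\tfrac12|\rho_k|,
$$

and the first term is concave. Hence the slope of $\Phi(1,\cdot)$ drops strictly at each of these points.

By homogeneity, the curve $\Phi=1$ has at least $2^{k-3}$ corners in the cone $0<\zeta<\alpha$. By (8), an invertible affine map sends this part of the curve into the graph of $\Gamma\mapsto Z_{\rm Adv}$. This gives the breakpoints.

For $\Gamma=2n$, (8) gives $Z_{\rm Adv}=Z_0-1/\Phi(1,1)$. At $(1,1)$, the integer $\min\{\phi_j,\psi_j\}$ starts at 1 and at least quadruples in each step. So $\Phi(1,1)$ is an integer that is at least $4^k$.

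(b) Membership in P is Theorem 3 of [16]. Evaluating a Boolean circuit with binary AND and OR gates is P-complete [11], and we reduce from this problem.

Represent false inputs by $r_0$, and true inputs by fresh registers that no gate writes to. Replace AND by MIN and OR by SUM, and test the output with $\tau=1$. Append a last register $r_n$, and let $\Gamma=2n$. The construction needs only logarithmic space.

If the output is true, the truth values and $r_n=0$ satisfy all rules with $\alpha=\zeta=0$. Thus $Z_{\rm Adv}\ge Z_0$. Conversely, if $Z_{\rm Adv}\ge Z_0$, then the rules hold with $\zeta=0$ and $\alpha=r_n\le0$. By induction, the register of every false gate is at most 0. The test shows that the output is true. ∎

For $K=2$, the linear program of [16] has $O(m)$ variables and constraints, so its dual has $2^{O(m)}$ basic solutions. The number of breakpoints in part (a) is therefore optimal up to the constant in the exponent.

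## 4. Conclusions

We have shown that the linear programs of Nasrabadi and Orlin for robust incremental flows and adversarial shortest paths are as general as any others. An almost linear time, high-accuracy algorithm for either problem would give one for all systems of the form (1). For paths, the passage from minimum cost flows to general linear programming occurs at $K=2$ when the budget is weighted, and at $K=4$ when the initial path is a single arc.

For an unweighted budget and an arbitrary initial path, the number of breakpoints becomes exponential exactly at $K=2$, and the problem is LP-hard from $K=3$ on. Whether it is LP-hard for $K=2$ remains open. Theorem 8 shows that allowing the weights to differ by any fixed factor greater than one makes it so.

## References

1. K. Altmanová, P. Kolman, J. Voborník. On polynomial-time combinatorial algorithms for maximum $L$-bounded flow. *WADS*, 2019.
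2. G. Baier, T. Erlebach, A. Hall, E. Köhler, P. Kolman, O. Pangrác, H. Schilling, M. Skutella. Length-bounded cuts and flows. *ACM Transactions on Algorithms* 7, 2010.
3. D. Bertsimas, M. Sim. Robust discrete optimization and network flows. *Mathematical Programming* 98, 2003.
4. C. Büsing. Recoverable robust shortest path problems. *Networks* 59, 2012.
5. P. J. Carstensen. Complexity of some parametric integer and network programming problems. *Mathematical Programming* 26, 1983.
6. L. Chen, R. Kyng, Y. P. Liu, R. Peng, M. Probst Gutenberg, S. Sachdeva. Maximum flow and minimum-cost flow in almost-linear time. *FOCS*, 2022.
7. J. A. De Loera, S. Onn. All linear and integer programs are slim 3-way transportation programs. *SIAM Journal on Optimization* 17, 2006.
8. M. Ding, R. Kyng, P. Zhang. Two-commodity flow is as hard as linear programming. *ICALP*, 2022.
9. D. R. Fulkerson, G. C. Harding. Maximizing the minimum source-sink path subject to a budget constraint. *Mathematical Programming* 13, 1977.
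10. M. Goerigk, S. Lendl, L. Wulf. On the complexity of robust multi-stage problems in the polynomial hierarchy. arXiv:2209.01011.
11. L. M. Goldschlager. The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9, 1977.
12. A. Itai. Two-commodity flow. *Journal of the ACM* 25, 1978.
13. M. Jackiewicz, A. Kasperski, P. Zieliński. Computational complexity of the recoverable robust shortest path problem with discrete recourse. arXiv:2403.20000.
14. T. Kociumaka, A. Polak. Bellman–Ford is optimal for shortest hop-bounded paths. arXiv:2211.07325.
15. A. R. Mahjoub, S. T. McCormick. Max flow and min cut with bounded-length paths: complexity, algorithms, and approximation. *Mathematical Programming* 124, 2010.
16. E. Nasrabadi, J. B. Orlin. Robust optimization with incremental recourse. arXiv:1312.4075.
17. D. Průša, T. Werner. Solving LP relaxations of some NP-hard problems is as hard as solving any linear program. *SIAM Journal on Optimization* 29, 2019.
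18. O. Şeref, R. K. Ahuja, J. B. Orlin. Incremental network optimization: theory and algorithms. *Operations Research* 57, 2009.
19. M. Telgarsky. Benefits of depth in neural networks. *COLT*, 2016.
20. L. Zhang, G. Naitzat, L.-H. Lim. Tropical geometry of deep neural networks. *ICML*, 2018.
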